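# Counting the entropy maxima of I×J probability tables with given odds-ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling the rows and columns of a probability table changes its margins and preserves its odds-ratios. For 2×2 tables, Hasenclever and Scholz found that the entropy has two L-shaped maxima under rescaling once the odds-ratio exceeds $W(1/e)^{-2}$, where $W$ is Lambert's function. We ask how many maxima a strongly associated $I\times J$ table has, what they look like, and how strong the association has to be.

Let $N=\min(I,J)\ge3$. If the odds-ratio of every cycle of cells lies outside $[W(1/e)^{N},W(1/e)^{-N}]$, there are exactly $\binom{I+J-2}{I-1}$ local maxima, and the large cells of each form a spanning tree. The constant is best possible for every such format.

In the limit of strong association we also determine all saddle points. For generic tables, the total number of critical points is a Delannoy number.

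**Keywords:** probability tables, odds-ratio, entropy, Lambert's W-function, spanning trees

## 1 Introduction

Among tables with given margins the entropy has one maximum, because these tables form a convex set (Csiszár 1975). Tables with given odds-ratios behave differently. Hasenclever and Scholz (2013) showed that the entropy maximum among 2×2 tables splits in two at the "magic odds-ratio" $W(1/e)^{-2}\approx12.896$. As the odds-ratio grows, each maximum approaches a table with three equal cells and one zero. This raises two questions about larger tables.

First, what replaces the two L-shaped tables? We show that they become spanning trees on the rows and columns. Which trees occur depends on the pattern of association, but their number does not.

Second, at what strength of association does this description become valid? We find the exact answer for all tables with at least three rows and three columns. It is $W(1/e)^{-\min(I,J)}$.

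The trees themselves, and their number, are known from tropical convexity (Develin and Sturmfels 2004). They are the simplices of a regular triangulation. Such triangulations also describe limits of toric families (García-Puente, Sottile and Zhu 2011) and, in certain cases, degenerations of the complex solutions of likelihood equations (Boniface, Devriendt and Hoşten 2024). We know of no earlier count of the entropy maxima of strongly associated tables beyond the 2×2 case. We deal with probability models only and leave estimation aside.

## 2 Mathematical structure of I×J probability models

A table $t=(p_{ij})$ has $I,J\ge2$ rows and columns and positive entries with sum 1. Its *orbit* consists of the tables obtained by multiplying rows and columns by positive numbers and renormalising. Put
$$\mathcal A=\{(\alpha_i+\beta_j)_{ij}:\alpha\in\mathbb R^I,\ \beta\in\mathbb R^J\},\qquad \mathcal L=\ln t+\mathcal A .$$
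Thus $\mathcal L$ consists of the logarithms of the unnormalised tables of the orbit.

We regard the cell $(i,j)$ as an edge joining row $i$ to column $j$. A cycle in this graph has $2k$ cells with $2\le k\le\min(I,J)$. We call these alternately plus and minus cells.

**Definition (Cycle odds-ratios):** *The odds-ratio $\lambda_C$ of a cycle $C$ is the product of the entries in its plus cells divided by the product of those in its minus cells. The weakest odds-ratio of $t$ is*
$$\Lambda=\min_C\max(\lambda_C,1/\lambda_C).$$

The $\lambda_C$ are the classical invariants of rescaling (Saunders and Schneider 1978). Cycles of four cells give the ordinary odds-ratios.

**Definition (Dominant sets):** *A set $F$ of cells is dominant if it meets every row and every column, and some element of $\mathcal L$ is zero on $F$ and negative elsewhere. A dominant tree is a dominant set that is a spanning tree.*

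If $\Lambda>1$, dominant sets contain no cycles. A 2×2 table with odds-ratio above 1 has three dominant sets: the main diagonal and the two L-shapes containing it.

**Proposition 1 (Number of dominant sets; Develin and Sturmfels 2004, Section 4):** *If $\Lambda>1$ and $0\le r<\min(I,J)$, the number of dominant sets with $r+1$ connected components is*
$$\frac{(I+J-2-r)!}{r!\,(I-1-r)!\,(J-1-r)!}.$$
*In particular, there are $\binom{I+J-2}{I-1}$ dominant trees.*

In their terminology these sets index the $r$-dimensional cells of a generic tropical complex, that is, the bounded $r$-faces of the polyhedron $\{\ell\in\mathcal L:\ell\le0\}$.

Every spanning tree $F$ provides coordinates on $\mathcal L$. We call its cells *branches* and the other cells *chords*. For a chord $g$, the path in $F$ from the row of $g$ to the column of $g$ closes a cycle $C_g$, in which we take $g$ as a minus cell. For a branch $b$, let $\sigma_{gb}$ be $1$, $-1$ or $0$ according as $b$ is a plus cell of $C_g$, a minus cell, or not on $C_g$. The two *classes* of $b$ are
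$$K_b^\pm=\{g:\sigma_{gb}=\pm1\}.$$

**Proposition 2 (Tree coordinates):**

*a) An element $w\in\mathcal A$ can be prescribed freely on the branches, and then $w_g=\sum_b\sigma_{gb}w_b$.*

*b) The number $d_g=\sum_b\sigma_{gb}\ell_b-\ell_g$ equals $\ln\lambda_{C_g}$ for every $\ell\in\mathcal L$. The tree is dominant if and only if all $d_g>0$.*

*c) If $g\ne h$ lie in the same class, $d_g-d_h$ is the log odds-ratio of a cycle with $g$ as a minus cell and $h$ as a plus cell. If they lie in opposite classes of a branch, $d_g+d_h$ is the log odds-ratio of a cycle with both as minus cells. All other cells of these cycles are branches.*

*Proof:* For a), solve for $\alpha$ and $\beta$ along the tree. Part b) follows. In c), the two tree paths intersect in a single path with at least one cell. Hence the symmetric difference of $C_g$ and $C_h$ is a cycle. As signs alternate, the common path cancels in the difference or the sum, respectively. □

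## 3 Entropy

Let $H(p)=-\sum_c p_c\ln p_c$, where $c$ runs over all cells. We write $W$ for the principal branch of Lambert's function and put
$$z(s)=se^s,\qquad \phi(s)=(1+s)e^s,\qquad \omega=W(1/e)=0.27846\ldots,\qquad \kappa=1+\omega .$$
Then $e^{-\kappa}=\omega$, so $W(1/e)^{-N}=e^{\kappa N}$.

**Proposition 3 (Critical tables):** *The map $p\mapsto\ell=\ln p+H(p)$ is a bijection from the critical points of $H$ on the orbit to the critical points of*
$$\Psi(\ell)=\sum_c(1-\ell_c)e^{\ell_c}$$
*on $\mathcal L$. It preserves local maxima, non-degeneracy and the number of positive eigenvalues of the Hessian.*

*A point $\ell$ is critical if and only if all row and column sums of $(z(\ell_c))$ vanish. In tree coordinates this reads*
$$z(\ell_b)=-\sum_g\sigma_{gb}\,z(\ell_g)\quad\text{for all branches }b. \tag{1}$$
*The Hessian of $\Psi$ is $-Q$, where $Q(w)=\sum_c\phi(\ell_c)w_c^2$ for $w\in\mathcal A$.*

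*Proof:* Each $\ell\in\mathcal L$ is uniquely $\ln p+H(p)+y$ with $p$ in the orbit and $y\in\mathbb R$. Then $\Psi=e^{H(p)}(1-y)e^y$. The only critical point of $(1-y)e^y$ is a non-degenerate maximum at $0$. The remaining statements follow by differentiation. □

Equation (1) extends the Lambert equations used by Hasenclever and Scholz. We define the *shape* of a table $p$ as the set of cells with $p_c>e^{-H(p)-1}$, that is, with $\ell_c>-1$.

**Theorem 1 (Number of entropy maxima):** *Let $N=\min(I,J)\ge3$ and*
$$\Lambda>W(1/e)^{-N}.$$
*Then $H$ has exactly $\binom{I+J-2}{I-1}$ local maxima on the orbit. They are non-degenerate, and each dominant tree is the shape of exactly one of them. At each maximum, $0.83<p_ce^{H(p)}<1.15$ on the tree and $p_ce^{H(p)}<0.05$ elsewhere.*

*For $\min(I,J)=2$ the same holds with $N=3$.*

The proof has two parts. For a dominant tree $F$, consider the box
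$$\mathcal B_F=\{\ell\in\mathcal L:\ W(-0.15)\le\ell_b\le W(0.15)\text{ for all }b\in F\}.$$

**Lemma 1 (One maximum per dominant tree):** *Let $N\ge\max(I,3)$ and $\ln\Lambda>1.278N$. Each box $\mathcal B_F$ contains exactly one critical point of $\Psi$. It is a non-degenerate maximum, and $\ell_g<-3$ for all chords.*

**Lemma 2 (No further maxima):** *Let $N\ge\max(I,3)$ and $\ln\Lambda>\kappa N$. Every local maximum of $\Psi$ lies in one of the boxes $\mathcal B_F$.*

*Proofs:* see appendix.

*Proof of Theorem 1:* Transpose if necessary so that $I\le J$. Since $\kappa>1.278$, both lemmas apply. Now use Propositions 1 and 3 and the inclusion $[W(-0.15),W(0.15)]\subset[-0.18,0.132]$. □

**Theorem 2 (The constant is best possible):** *Let $N=\min(I,J)\ge3$ and $1<L<W(1/e)^{-N}$. There is an $I\times J$ table with $\Lambda>L$ on whose orbit $H$ has more than $\binom{I+J-2}{I-1}$ non-degenerate local maxima.*

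*Proof:* Let $I=N$. As $x\uparrow1/e$, the difference $W(x)-W(-x)$ tends to $\kappa$. Fix $x<1/e$ with
$$N\big(W(x)-W(-x)\big)>\max(\ln L,\,1.278N).$$
Put $\ell^0_{ii}=W(x)$ and $\ell^0_{i+1,i}=W(-x)$ for $i\le N$, with row indices modulo $N$. Put $\ell^0_{1j}=0$ for $j>N$. These cells form a connected spanning graph $G$ with exactly one cycle. Give the remaining cells the values $-3R,-9R,-27R,\ldots$

Every other cycle has $|\ln\lambda_C|\ge3R-2N$. For large $R$, the table proportional to $e^{\ell^0}$ therefore has $\Lambda>L$ and satisfies the hypothesis of Lemma 1. This gives $\binom{I+J-2}{I-1}$ maxima whose shapes are trees.

As $R\to\infty$, the function $w\mapsto\Psi(\ell^0+w)$ converges to the corresponding sum over $G$, locally uniformly with two derivatives. The limit is critical at $w=0$, since the values $z(\ell^0_c)\in\{x,-x,0\}$ on $G$ have zero row and column sums. Its Hessian is negative definite, since $\phi(\ell_c^0)>0$ on $G$. This maximum persists for large $R$. Its shape contains a cycle, so it is an additional maximum. □

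## 4 Saddle points and limit behaviour

Let $t^s$ be the table proportional to $(p_{ij}^s)$, where $s>0$. Its cycle odds-ratios are $\lambda_C^s$, and its dominant sets are those of $t$. The next result needs no assumption on $\Lambda$.

**Theorem 3 (All critical tables under strong association):** *For every table $t$ and all sufficiently large $s$, taking shapes is a bijection from the critical points of $H$ on the orbit of $t^s$ to the dominant sets. If $F$ has $r+1$ components, its critical point is non-degenerate and the Hessian there has exactly $r$ positive eigenvalues. As $s\to\infty$, this critical table tends to the uniform distribution on $F$.*

*Proof:* see appendix.

**Corollary:** *If $\Lambda>1$ and $s$ is large, the number of critical points with $r$ ascending directions is given by Proposition 1. The total is the Delannoy number*
$$D(I-1,J-1)=\sum_r\frac{(I+J-2-r)!}{r!\,(I-1-r)!\,(J-1-r)!}.$$

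## 5 Examples of tables and their entropy maxima

Table 1 lists some small formats.

| Format | Threshold $W(1/e)^{-\min(I,J)}$ | Maxima above the threshold | Critical points in the limit |
|---|---|---|---|
| 2×2 | 12.90 | 2 | 3 |
| 3×3 | 46.31 | 6 | 13 |
| 3×4 | 46.31 | 10 | 25 |
| 4×4 | 166.3 | 20 | 63 |
| 5×5 | 597.2 | 70 | 321 |

**Table 1 (Thresholds and counts):** The first row is due to Hasenclever and Scholz. The others follow from Theorems 1–3.

Suppose that $\Lambda>1$ and the association is ordinal, meaning $p_{ij}p_{kl}>p_{il}p_{kj}$ whenever $i<k$ and $j<l$. A dominant set cannot then contain both $(i,l)$ and $(k,j)$. Every dominant tree is thus a staircase from $(1,1)$ to $(I,J)$, and by Proposition 1 every staircase occurs. Above the threshold there is one entropy maximum for each staircase.

For 3×3 tables, Theorem 2 gives orbits with at least seven maxima. Six are tree-shaped. For $x$ close to $1/e$ and $R$ large, the seventh is approximately
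$$\begin{pmatrix}0.261&0&0.073\\0.073&0.261&0\\0&0.073&0.261\end{pmatrix}.$$

## 6 Discussion

We counted the entropy maxima among tables with given, strong association. The two L-shapes of a 2×2 table are the smallest case of a correspondence between maxima and dominant trees. The diagonal saddle point is the smallest case of a disconnected dominant set.

The proofs explain the constant. A cycle can support a maximum of its own when its plus cells have $\ell=W(x)$ and its minus cells have $\ell=W(-x)$. This requires $x\le1/e$, so each pair of cells contributes at most a factor $W(1/e)^{-1}\approx3.59$ to the odds-ratio. A 2×2 table has room for two such pairs, and a larger table for $\min(I,J)$. Lemma 2 shows that the remaining cells cannot keep such a maximum alive beyond this bound, however many columns there are.

The hypothesis of Theorem 1 concerns all cycles, not only those of four cells. Tables in which some cycle has odds-ratio 1 are covered only by Theorem 3. We have not determined the best constant for $2\times J$ tables with $J\ge3$, nor the largest number of maxima possible below the threshold.

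## Appendix

### Common estimates

Let $N\ge\max(I,3)$ and $\ln\Lambda>\gamma\ge1.278N$, and fix a spanning tree. By Proposition 2, *the number $0$ and the numbers $d_g$ of any one class are more than $\gamma$ apart from each other.*

For a chord put $T_g=-\ell_g$. Let $\zeta(T)=Te^{-T}$ and $Z_b^\pm=\sum_{g\in K_b^\pm}\zeta(T_g)$. Equation (1) becomes $z(\ell_b)=Z_b^+-Z_b^-$.

Suppose all branch values lie in $[-u,a]$ with $u,a\ge0$. If $C_g$ has $2k$ cells, then $k\le N$ and
$$T_g\ge d_g-ka-(k-1)u. \tag{S.1}$$
For $g,h$ in opposite classes of a branch, Proposition 2c gives
$$T_g+T_h\ge d_g+d_h-Na-(N-2)u. \tag{S.2}$$
The function $\zeta$ decreases on $[1,\infty)$. Since $\gamma\ge3.834$, summing the series gives
$$\sum_{j\ge0}\zeta(T+j\gamma)\le S(T):=(1.023\,T+0.087)e^{-T}\qquad(T\ge1). \tag{S.3}$$

Now let the tree be dominant, with all branch values in $[W(-x),W(x)]$, where $0\le x\le0.342$. Order a class by increasing $d_g$. Its $j$-th chord has $d_g>j\gamma$. As $W(x)-W(-x)<1.278$, (S.1) and (S.3) give
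$$T_g\ge\tau(x)+(j-1)\gamma,\qquad Z_b^\pm\le S(\tau(x)), \tag{S.4}$$
where $\tau(x)=3.834-3W(x)+2W(-x)$. We need the following values.

| $x$ | $W(x)<$ | $-W(-x)<$ | $\tau(x)>$ | $S(\tau(x))<$ |
|---|---|---|---|---|
| 0.342 | 0.263 | 0.666 | 1.713 | 0.332 |
| 0.332 | 0.257 | 0.614 | 1.835 | 0.314 |
| 0.314 | 0.246 | 0.539 | 2.018 | 0.287 |
| 0.150 | 0.132 | 0.180 | 3.078 | 0.1491 |

Finally, $z$ is convex on $[-1,\infty)$, and its tangent at $\omega$ gives
$$s-\omega\le\frac{\omega}{\kappa}\big(e\,z(s)-1\big)\qquad(s\ge-1). \tag{S.5}$$
Here $\omega/\kappa<0.218$.

### Lemma 1 (One maximum per dominant tree)

*Proof:* Take $\gamma=1.278N$. By (S.4), we have $T_g>3.078$ and $0\le Z_b^\pm<0.15$ throughout $\mathcal B_F$. The vector field with components
$$-\partial\Psi/\partial\ell_b=z(\ell_b)-Z_b^++Z_b^-$$
therefore points strictly outward on every face of the box, and has degree 1. We show that its Jacobian $Q$ is positive definite at each zero. Then each zero has index $+1$, so there is exactly one, and it is a non-degenerate maximum.

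Put $\eta(T)=(T-1)e^{-T}$, so that $\phi(\ell_g)=-\eta(T_g)$. By Cauchy–Schwarz,
$$w_g^2\le(2N-1)\sum_b\sigma_{gb}^2w_b^2 .$$
We have $\phi(s)\ge1$ for $s\ge0$. We also have $\phi(s)\ge1+2.1z(s)$ for $-0.18\le s\le0$, because $e^u\le1+1.1u$ on $[0,0.18]$. At a critical point it thus suffices to prove, for each branch $b$, that
$$(2N-1)\sum_{g\in K_b^+\cup K_b^-}\eta(T_g)+2.1\max(0,Z_b^--Z_b^+)<1. \tag{S.6}$$

Let $T^\pm$ be the value $T_g$ of the first chord of $K_b^\pm$, or $\infty$ if that class is empty. By (S.1) with $a=0.132$ and $u=0.18$, we have $T^\pm\ge0.966N+0.18$. Since $\eta\le\zeta$, all later chords together add at most
$$(4N+0.1)\,S(2.244N+0.18)\le12.1\,S(6.912)<0.09$$
to the left side of (S.6). It remains to show that
$$E:=(2N-1)\big(\eta(T^+)+\eta(T^-)\big)+2.1\max\big(0,\zeta(T^-)-\zeta(T^+)\big)<0.9 .$$

For $N\ge4$, the bound obtained from $T^\pm\ge0.966N+0.18$ decreases in $N$. Hence $E\le14\,\eta(4.044)+2.1\,\zeta(4.044)<0.9$.

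For $N=3$ we have $T^\pm\ge3.078$, and (S.2) gives $T^++T^-\ge7.092$. We may assume $T^-\le T^+$, since otherwise exchanging them increases $E$. Then $E=A(T^-)+B(T^+)$ with
$$A(T)=(7.1T-5)e^{-T},\qquad B(T)=(2.9T-5)e^{-T}.$$
Both functions decrease on $[3,\infty)$. On $[3.078,4.014]$ we have $A'<-0.29$ and $B'>-0.08$, so $A(T)+B(7.092-T)$ decreases there. Consequently $E\le A(3.078)+B(4.014)<0.9$. □

### Lemma 2 (No further maxima)

*Proof:* Take $\gamma=\kappa N$. Let $\ell$ be a local maximum, so that (1) holds and $Q\ge0$. Choose a spanning tree $F$ maximising $\sum_{b\in F}\ell_b$. Then $\ell_g\le\ell_b$ for every branch $b$ on $C_g$.

The value $M=\max_c\ell_c$ is attained at a branch, and $M\ge0$ because $\sum_c z(\ell_c)=0$. Moreover, every branch has $\ell_b\ge-1$. Otherwise the vector $w$ equal to 1 at $b$ and 0 at the other branches would have $Q(w)<0$.

**Step 1: $N(M-\omega)<0.08$, all chords have $\ell_g<0$, and $F$ is dominant.**

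Fix a class. List its numbers $d_g$ together with $0$ as $d^{(0)}<d^{(1)}<\cdots$. All branch values lie in $[-1,M]$ and all chord values are at most $M$. By Proposition 2, $-d^{(0)}\le N(M+1)$, and a chord with index $j\ge1$ satisfies
$$j\gamma<d_g-d^{(0)}\le N(M+1)-1+T_g. \tag{S.7}$$
Put $n=\lceil(M+1)/\kappa\rceil$. The number $0$ has index below $n$, and a chord with index $j\ge n$ has $T_g\ge1+(j-n)\gamma$. As $z\ge-1/e$, the negative values $z(\ell_g)$ of the class have total absolute value at most
$$(n-1)/e+S(1)=(n+0.11)/e.$$

Next we bound the positive values. All values on $C_g$ lie in $[\ell_g,M]$, so $|d_g|\le N(M-\ell_g)$. Counting outward from $0$, the $j$-th chord on either side therefore has $\ell_g<M-j\kappa$. If $M\ge\kappa$, the positive values $z(\ell_g)$ of a class sum to at most
$$2(M-\kappa)e^M\sum_{j\ge1}\omega^j\le(M-\kappa)e^M .$$
Equation (1) at a branch with value $M$ would then give $\kappa e^{M+1}\le n+0.11\le(M+1)/\kappa+1.11$. This is false, because $e^{M+1}\ge M+2$.

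Hence $M<\kappa$, all chords have $\ell_g<0$, and $n\le2$. Now (1) gives $Me^M\le2.11/e$, so $M<0.49$.

Each class has at most one chord of index below 2, and it contributes at most $1/e$. We bound the others by (S.7) and (S.3), and apply (S.5):
$$M-\omega\le0.593\,S\big(N(1.556-M)+1\big).$$
With $M<0.49$ the right side is at most $0.593\,S(4.198)<0.04$, so $M<0.32$. Inserting this again yields
$$N(M-\omega)\le0.593\,N\,S(1.236N+1)\le1.779\,S(4.708)<0.08 .$$
Equivalently, $N(M+1)<\gamma+0.08$.

Finally, compare a chord $g$ with one plus cell of $C_g$ and bound the other cells by $-1$ and $M$. This gives $-d_g\le(N-1)(M+1)<\gamma$. Thus $d_g>\gamma$, and $F$ is dominant.

**Step 2: every chord has $T_g>1.8$.**

Suppose that $\varepsilon:=T_g-1\le0.8$. If $C_g$ had fewer than $2N$ cells, (S.1) would give
$$T_g>\gamma-(N-1)(M+1)+1>1.92.$$
So $C_g$ has $2N$ cells and passes through every row. Each column outside $C_g$ is attached to it by a single branch. Also $d_g<\gamma+0.88$ by (S.1).

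The path of any other chord $h$ contains two rows, so it shares a branch with $C_g$. If $h$ and $g$ lie in the same class of this branch, separation gives $d_h>2\gamma$, and (S.1) gives $T_h>\gamma$. If they lie in opposite classes, (S.2) gives $T_g+T_h>\gamma+1.92$. In both cases $T_h>3$, and therefore
$$\phi(\ell_h)<0,\qquad |z(\ell_h)|\le\tfrac32|\phi(\ell_h)|. \tag{S.8}$$

Let $o_1,\dots,o_N$ be the plus cells of $C_g$ and $m_1,\dots,m_N$ its minus cells, with $m_N=g$. Put
$$\delta_i=1+\ell_{m_i},\qquad \Delta=\sum_{i<N}\delta_i,\qquad X=\sum_{i=1}^N(\ell_{o_i}-\omega).$$
Then $\delta_i\ge0$ for $i<N$, and $\delta_N=-\varepsilon$. Since $d_g-\kappa N=X-\Delta+\varepsilon$ is positive, Step 1 gives
$$\Delta-\varepsilon<X<0.08 .$$
We claim that
$$\sum_{i=1}^N|\delta_i|\le2(\Delta-\varepsilon)<2X<0.16. \tag{S.9}$$
This is clear if $\varepsilon\le0$. If $\varepsilon>0$, take $w=e^{-\delta_i/2}$ at $m_i$ for $i=1,2$, and $w=0$ at the other branches. Here we use $N\ge3$. From $Q(w)\ge0$ and (S.8),
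$$\Delta\ge\delta_1+\delta_2\ge\varepsilon e^{-\varepsilon}\big(e^{-\delta_1/2}+e^{-\delta_2/2}\big)^2\ge4\varepsilon e^{-\varepsilon-\Delta/2}.$$
It follows that $4\varepsilon<(\varepsilon+0.08)e^{1.5\varepsilon+0.04}$. The right side is convex in $\varepsilon$, and the inequality fails at both $\varepsilon=0.04$ and $\varepsilon=0.8$. So $\varepsilon<0.04$ and $\Delta<0.12$. Then $\Delta\ge4\varepsilon e^{-0.1}>3\varepsilon$, which proves (S.9).

We now derive the opposite inequality. Fix a plus cell $o=(i,j)$, and let $m,m'$ be the minus cells in its row and column. Define $w\in\mathcal A$ as follows. Set $\alpha_i=1$. Set $\beta=-1$ on column $j$ and on the columns outside $C_g$ that are attached to row $i$. Set all other coefficients to zero.

Within $F\cup\{g\}$, this vector is non-zero only at $m$ and $m'$. It equals $\pm1$ at these two cells and at every chord $h\ne g$ in row $i$ or column $j$. Summing over these chords, $Q(w)\ge0$ and (S.8) give
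$$\sum_h|z(\ell_h)|\le\tfrac32\big(\phi(\ell_m)+\phi(\ell_{m'})\big).$$
A branch in a column outside $C_g$ has $z>0$, since the rest of that column consists of chords. The vanishing sums of row $i$ and column $j$ therefore imply
$$2z(\ell_o)\le-z(\ell_m)-z(\ell_{m'})+\tfrac32\big(\phi(\ell_m)+\phi(\ell_{m'})\big).$$
Sum this over the plus cells. Each minus cell occurs twice, so
$$e\sum_i z(\ell_{o_i})\le\sum_i(1+\delta_i/2)e^{\delta_i}.$$
For $|\delta|\le0.16$ we have $(1+\delta/2)e^\delta-1\le2|\delta|$. By (S.5), $X\le0.436\sum_i|\delta_i|$, which contradicts (S.9).

**Step 3: $\ell\in\mathcal B_F$.**

Let $x$ be the largest of the numbers $Z_b^\pm$. Step 2 bounds the first chord of each class, and (S.7) with $M<0.32$ bounds the others. Thus
$$x\le\zeta(1.8)+S(4.708)<0.342.$$
By (1) and $\ell_b\ge-1$, all branch values lie in $[W(-x),W(x)]$. Hence $x\le S(\tau(x))$ by (S.4). The function $S\circ\tau$ is increasing, so the first two rows of the table of values give $x<0.314$.

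From $W''=-(2+W)e^{-2W}/(1+W)^3$ we get $|W''|\le2$ on $[0,\infty)$ and $W''\le-3$ on $(-1/e,-0.15]$. Thus $\tau$ is concave on $[0.15,0.314]$, where it also exceeds 2. Since $S$ is convex and decreasing on $[2,\infty)$, the function $S\circ\tau$ is convex on that interval. It lies strictly below the identity at both endpoints, and hence throughout. Therefore $x<0.15$. □

### Theorem 3 (All critical tables under strong association)

*Proof:* Put $f=\ln t$. Let $F$ be dominant with $r+1$ components, and let $f^F\in f+\mathcal A$ be zero on $F$ and negative elsewhere.

The space $\mathcal V=\{v\in\mathcal A:v|_F=0\}$ has dimension $r$. Its elements are obtained by assigning a number to each component and subtracting the number of the column from that of the row. In particular, their non-zero values occur in pairs of opposite sign. Choose a complement $\mathcal U$ of $\mathcal V$ in $\mathcal A$, and write $\ell=sf^F+u+v$. For $\rho>0$ with $f^F\le-2\rho$ off $F$, let
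$$\mathcal R_\rho=\{u:\ |u|\le\tfrac12\text{ on }F\}\times\{v:\ sf^F+v\le-\rho s\text{ off }F\}.$$
Both factors are compact and convex. As a set of points $\ell$, this region does not depend on the choice of $f^F$.

For large $s$, the weights $\phi(\ell_c)$ on $\mathcal R_\rho$ are bounded below by a positive constant for $c\in F$. For $c\notin F$ they are negative and uniformly small. So the Hessian of $\Psi$ is negative definite on $\mathcal U$ and positive definite on $\mathcal V$. It is therefore non-degenerate with $r$ positive eigenvalues. Being strictly concave in $u$ and strictly convex in $v$, $\Psi$ has at most one critical point in $\mathcal R_\rho$.

The minimax theorem provides a saddle point $(u^*,v^*)$ in $\mathcal R_\rho$. Since $u^*$ maximises $\sum_{c\in F}(1-u_c)e^{u_c}+o(1)$, we have $u^*\to0$. The vector $v^*$ minimises $\sum_{c\notin F}(1-\ell_c)e^{\ell_c}$. This sum is $O(se^{-2\rho s})$ at $v=0$, and at least a positive multiple of $e^{-\rho s}$ on the boundary of the second factor. So the saddle point is interior, and hence critical. Its shape is $F$, and its table tends to the uniform distribution on $F$.

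Suppose that further critical points $\ell^n$ exist along a sequence $s_n\to\infty$. Since $z\ge-1/e$ and the row and column sums of $z(\ell^n)$ vanish, all row and column maxima of $\ell^n$ lie in a fixed interval $[0,C]$. Use the relation
$$\ell^n_{ij}=\ell^n_{ij'}+\ell^n_{i'j}-\ell^n_{i'j'}+O(s_n)$$
with $(i,j')$ maximal in its row and $(i',j)$ maximal in its column. It shows that $\ell^n/s_n$ is bounded. Along a subsequence it converges to some $f^F$ with $F$ dominant.

Write $\ell^n=s_nf^F+u^n+v^n$, so that $u^n,v^n=o(s_n)$. The derivative of $\Psi$ in the direction $u^n$ vanishes, which gives
$$\sum_{c\in F}(u^n_c)^2e^{u^n_c}=O(e^{-\theta s_n})$$
for some $\theta>0$. As $u^n=o(s_n)$, this forces $u^n\to0$. For sufficiently small $\rho$ and large $n$, the region $\mathcal R_\rho$ then contains both $\ell^n$ and the critical point constructed above. They coincide by uniqueness, a contradiction. Proposition 3 transfers the result to $H$. □

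## References

Boniface E, Devriendt K, Hoşten S (2024). Tropical toric maximum likelihood estimation. arXiv:2404.10567.

Csiszár I (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3, 146–158.

Develin M, Sturmfels B (2004). Tropical convexity. *Documenta Mathematica* 9, 1–27. arXiv:math/0308254.

García-Puente LD, Sottile F, Zhu C (2011). Toric degenerations of Bézier patches. *ACM Transactions on Graphics* 30(5).

Hasenclever D, Scholz M (2013). Comparing measures of association in 2×2 probability tables. arXiv:1302.6161.

Saunders BD, Schneider H (1978). Flows on graphs applied to diagonal similarity and diagonal equivalence for matrices. *Discrete Mathematics* 24, 205–220.
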